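\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Krylov Subspace Approximation of Differential Riccati Equations:
a Square-Root Error Constant, and the Sharp Time-Uniform Exponent
for Dissipative, Fully Actuated Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin projection of the differential Riccati equation
$\dot X=AX+XA^T+Q-XSX$, $X(0)=X_0$, with $Q,S,X_0\ge0$, onto the $k$th polynomial
block Krylov subspace. The superlinear a priori bound of Koskela and Mena has a
constant of size at least $4\ee^{\sigma}$, where $\sigma=t\norm S\alpha(t)$ and
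$\alpha(t)$ is a bound for the solution. We replace it by $2(1+\sqrt\sigma)$, times
a growth factor that is already present for the Lyapunov equation and equals one
for dissipative $A$. The order $\sqrt\sigma$ is optimal. We then assume that $A$
is dissipative and that $S$ is positive definite with condition number at most
$\kappa$. In this case the error is $O(k^{-2\sqrt\kappa/(1+\kappa)})$, uniformly
in $t\in[0,\infty)$ and in the dimension, although $A$ need not be asymptotically
stable. For every $\kappa\ge1$ this exponent is the best possible for a bound that
does not depend on the dimension or on the rank of $Q$.
\end{abstract}

\section{Introduction}

The optimal cost of a linear quadratic regulator problem on a finite horizon is
described by a differential Riccati equation (DRE). Suppose that the functional
\begin{equation}\label{eq:cost}
 y(t)^TX_0\,y(t)+\int_0^t\big(y(r)^TQ\,y(r)+\norm{u(r)}^2\big)\dd r
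\end{equation}
is minimized subject to
\begin{equation}\label{eq:state}
 \dot y=A^Ty+Bu,\qquad y(0)=x\in\mathbb R^n .
\end{equation}
The minimum is $x^TX(t)x$, where, with $S=BB^T$,
\begin{equation}\label{eq:DRE}
 \dot X=AX+XA^T+Q-XSX,\qquad X(0)=X_0 .
\end{equation}
If \eqref{eq:state} comes from a partial differential equation, then $n$ is large,
while $X_0=ZZ^T$ and $Q=CC^T$ typically have low rank.

Koskela and Mena~\cite{KM} project \eqref{eq:DRE} onto the block Krylov subspace
$\mathcal K_k(A,[Z\ C])$. Their main result \cite[Thm.~4.5]{KM} estimates the error
of the resulting approximation $X_k$ by
\begin{equation}\label{eq:KM}
 \norm{X(t)-X_k(t)}\le c(t)\norm A^k
 \Big(\frac{t^k}{k!}\norm{X_0}+\frac{t^{k+1}}{(k+1)!}\norm Q\Big).
\end{equation}
The constant comes from Gr\"onwall's lemma and satisfies $c(t)\ge4\ee^{\sigma(t)}$,
with $\sigma(t)$ defined in \eqref{eq:constants} below. If $A$ is dissipative, i.e.,
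$A+A^T\le0$, then $\sigma(t)=t\norm S(\norm{X_0}+t\norm Q)$. Thus \eqref{eq:KM}
deteriorates exponentially in $\norm S$ and in $t^2$.

We improve this estimate in two ways, for the same method. First, for arbitrary
$A$ and $S\ge0$, Theorem~\ref{thm:main} replaces $c(t)$ by
$2(1+\sqrt{\sigma(t)})$, times the growth factor of the linear flow. It also
replaces $\norm A^k$ by a quantity that is never larger. Theorem~\ref{thm:lowerconst}
shows that the order $\sqrt\sigma$ cannot be lowered for any $k$.

Second, we show that the quadratic term can remove the dependence on time
altogether. If $A$ is dissipative and $sI\le S\le\kappa sI$ with $s>0$, as in the
case of distributed control, then Theorem~\ref{thm:uniform} gives
\begin{equation}\label{eq:intro}
 \sup_{t\ge0}\norm{X(t)-X_k(t)}\le K\,k^{-\theta},\qquad
 \theta=\frac{2\sqrt\kappa}{1+\kappa}.
\end{equation}
Here $K$ depends only on $s$, $\kappa$ and on bounds for $\norm A$, $\norm Q$ and
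$\norm{X_0}$. For $S=0$ the supremum can be infinite, so \eqref{eq:intro} has no
counterpart for the Lyapunov equation. By Theorem~\ref{thm:lowerexp} the exponent
$\theta$ is sharp for every $\kappa$. In the examples that show this, the rank of
$Q$ grows with $k$.

Projection methods for DREs with other subspaces are studied in~\cite{GHJK,KS},
and for the algebraic equation in~\cite{Sim}. The error bound of Kirsten and
Simoncini \cite[Prop.~5.3]{KS} is of a posteriori type. It requires a small
residual and involves the transition matrix of the exact closed loop system.
Our finite time argument compares the outputs of two control problems. It is
related to the work of Stillfjord~\cite{Sti}, who uses output and input-output
maps to carry singular value estimates from Lyapunov to Riccati equations.
Comparison of costs is also used in perturbation theory for algebraic Riccati
equations, see, e.g.,~\cite{NBS}. The estimates that we need for the matrix
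exponential are variants of known ones~\cite{BR,HL,JAK,MN}.

The bound \eqref{eq:intro} rests on the speed at which the Riccati flow forgets
its initial value. Under controllability and observability assumptions this speed
is exponential, with constants that depend on lower bounds for the
Gramians~\cite{BDM}. For $Q$ of low rank such constants are not uniform in $n$.
Degenerate filters without model noise are treated in~\cite{Boc}. We prove an
algebraic rate that needs no controllability of $(A,C)$. We are not aware of an
earlier occurrence of this rate, or of~\eqref{eq:intro}.

Section~2 collects facts about the exact solution, and Section~3 recalls the
method. The upper bounds are proved in Section~4, and their optimality is the
subject of Section~5. Section~6 lists what remains open. The longest construction
is given in the appendix.

\paragraph{Notation and definitions}
We write $\norm\cdot$ for the Euclidean and the spectral norm, $\mathrm R(M)$ for the
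range of $M$, and $e_j$ for the coordinate vectors. Symmetric matrices are compared
in the semidefinite order. The field of values is
$\mathcal F(A)=\{x^*Ax:x\in\mathbb C^n,\norm x=1\}$, its logarithmic capacity is
$\operatorname{cap}\mathcal F(A)$, and $\mu(A)=\max\operatorname{Re}\mathcal F(A)$.
Recall that $\norm{\ee^{tA}}\le\ee^{t\mu(A)}$ for $t\ge0$. With
$\varphi_1(z)=(\ee^z-1)/z$ we put
\begin{equation}\label{eq:constants}
\begin{gathered}
 m(t)=\max\{1,\ee^{t\mu(A)}\},\qquad \sigma(t)=t\norm S\alpha(t),\\
 \alpha(t)=m(t)^2\norm{X_0}+t\max\{1,\varphi_1(2t\mu(A))\}\norm Q .
\end{gathered}
\end{equation}
The function $\alpha$ is the one used in~\cite{KM}. It satisfies
$\alpha(t)\le m(t)^2(\norm{X_0}+t\norm Q)$.

\section{Preliminaries}

Throughout, the data are real, $X_0=ZZ^T$, $Q=CC^T$ and $S=BB^T$. Then
\eqref{eq:DRE} has a unique solution on $[0,\infty)$, and $X(t)\ge0$, see~\cite{AFIJ}.

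\subsection{Variational representation of the exact solution}

Fix $t>0$ and $x\in\mathbb R^n$. For a square integrable control $v$ on $(0,t)$, let
$y_v$ be the corresponding solution of \eqref{eq:state}. Define
\[
 \langle f,g\rangle_t=f(t)^TX_0\,g(t)+\int_0^tf^TQg\dd r,\qquad
 |f|_t=\langle f,f\rangle_t^{1/2}.
\]

\begin{lemma}[Optimal control]\label{lem:var}
The functional \eqref{eq:cost} has the minimum $x^TX(t)x$. It is attained by the
feedback $u(r)=-B^TX(t-r)y_u(r)$, and for every control $v$
\begin{equation}\label{eq:orth}
 x^TX(t)x=\langle y_u,y_v\rangle_t+(u,v)_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:state} and \eqref{eq:DRE},
\begin{equation}\label{eq:square}
 \frac{\mathrm d}{\mathrm dr}\,y_v^TX(t-r)y_v
 =-y_v^TQy_v-\norm v^2+\norm{v+B^TX(t-r)y_v}^2 .
\end{equation}
Integration gives the minimum and the minimizer. The first variation at $u$ in
the direction $v-u$ vanishes, so
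$\langle y_u,y_v-y_u\rangle_t+(u,v-u)_{L^2}=0$. This is \eqref{eq:orth}.
\end{proof}

We also need the solutions of rank one. If $Q=0$ and $X_0=gzz^T$ with a scalar
$g>0$, differentiation shows that
\begin{equation}\label{eq:rankone}
 X(t)=\frac{w(t)w(t)^T}{g^{-1}+\int_0^tw^TSw\dd r},\qquad \dot w=Aw,\quad w(0)=z.
\end{equation}
This formula remains true when $A$ depends on time.

\subsection{Bounds for the solution and the optimal trajectory}

\begin{lemma}[Bounds for the optimal pair]\label{lem:pair}
We have $\norm{X(t)}\le\alpha(t)$. If $\norm x\le1$ and $u$ is optimal, then
\[
 |y_u|_t^2\le\alpha(t),\qquad \norm u_{L^2}^2\le\tfrac14\alpha(t),\qquad
 \max_{0\le r\le t}\norm{y_u(r)}\le m(t)\big(1+\tfrac12\sqrt{\sigma(t)}\big).
\]
\end{lemma}

\begin{proof}
The uncontrolled trajectory satisfies $|y_0|_t^2\le\alpha(t)$, which bounds
$x^TX(t)x$. Taking $v=0$ in \eqref{eq:orth} gives
$|y_u|_t^2+\norm u_{L^2}^2\le|y_u|_t\sqrt{\alpha(t)}$. The bounds for $|y_u|_t$
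and $\norm u_{L^2}$ follow. By variation of constants,
$\norm{y_u(r)}\le m(t)(1+\sqrt{t\norm S}\,\norm u_{L^2})$.
\end{proof}

\begin{lemma}[Bound independent of the initial value]\label{lem:b}
If $\mu(A)\le0$ and $S\ge sI$ with $s>0$, then for $T>0$
\[
 \norm{X(T)}\le b(T):=\sqrt{\norm Q/s}+\frac1{sT}.
\]
\end{lemma}

\begin{proof}
The largest eigenvalue $\lambda(r)$ of $X(r)$ is locally Lipschitz. Testing
\eqref{eq:DRE} with a corresponding unit eigenvector gives, almost everywhere,
\begin{equation}\label{eq:eig}
 \dot\lambda\le\norm Q-s\lambda^2 .
\end{equation}
Hence $\ell=\lambda-\sqrt{\norm Q/s}$ satisfies $\dot\ell\le-s\ell^2$ wherever it is
positive, and so $\ell(T)\le1/(sT)$.
\end{proof}

\section{The Krylov subspace approximation}

\subsection{The method}

Let the columns of $U_1$ be an orthonormal basis of $\mathrm R([Z\ C])$, and let those
of $V_k$ be an orthonormal basis of
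$\mathcal K_k=\mathrm R([U_1\ AU_1\ \cdots\ A^{k-1}U_1])$. Put $H_k=V_k^TAV_k$,
$Q_k=V_k^TQV_k$ and $S_k=V_k^TSV_k$. The approximation of \cite[Algorithm~1]{KM} is
$X_k(t)=V_kY_k(t)V_k^T$, where
\begin{equation}\label{eq:small}
 \dot Y_k=H_kY_k+Y_kH_k^T+Q_k-Y_kS_kY_k,\qquad Y_k(0)=V_k^TX_0V_k .
\end{equation}
As in \eqref{eq:KM}, the small system is taken to be solved exactly. We have
$\mathcal F(H_k)\subset\mathcal F(A)$, and compression preserves scalar upper and
lower bounds for symmetric matrices. Therefore the results of Section~2 apply to
\eqref{eq:small}, with input matrix $V_k^TB$ and with the same constants.

The upper bounds below use only the inclusion
$\mathrm R([Z\ C])\subset\mathrm R(U_1)$. In particular, they still hold if $X_0$ is
replaced by zero while $V_k$ is kept.

\subsection{Approximation of the matrix exponential}

Let $P_j$ be the orthogonal projector onto $\mathcal K_j$, with $P_0=0$. The number
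$h_j=\norm{(I-P_j)AP_j}$ is the norm of the $j$th subdiagonal block in the block
Arnoldi iteration. We set
\[
 \gamma_k=\min\big\{h_1h_2\cdots h_k,\ 4(\operatorname{cap}\mathcal F(A))^k\big\}
 \le\norm A^k,
\]
\[
 D_k(t)=\ee^{tA}U_1-V_k\ee^{tH_k}V_k^TU_1,\qquad \varepsilon_k(t)=\norm{D_k(t)} .
\]
For a single starting vector, the product bound in the next lemma is
\cite[Thm.~1]{JAK}. For bounds in terms of the capacity see~\cite{BR}.
Interpolation at the zeros of Faber polynomials is used in~\cite{MN}.

\begin{lemma}\label{lem:exp}
For $t\ge0$ we have $\varepsilon_k(t)\le\ee^{t\mu(A)}\gamma_k\,t^k/k!$.
\end{lemma}

\begin{proof}
Write $\mu=\mu(A)$, $w(t)=V_k\ee^{tH_k}V_k^TU_1$ and $w_j=(I-P_j)w$. Then
$\dot w=P_kAw$. Since $(I-P_j)AP_{j-1}=0$, we obtain
\begin{align*}
 \dot w_j&=(P_k-P_j)Aw_j+(P_k-P_j)AP_jw_{j-1},\qquad 1\le j<k,\\
 \dot D_k&=AD_k+(I-P_k)AP_kw_{k-1},
\end{align*}
with zero initial values. Every compression of $A$ has logarithmic norm at most
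$\mu$. Hence $\norm{w_j(t)}\le h_j\int_0^t\ee^{(t-r)\mu}\norm{w_{j-1}(r)}\dd r$, and the
same inequality with $j=k$ holds for $D_k$. As $\norm{w_0(t)}\le\ee^{t\mu}$,
induction gives the bound with $h_1\cdots h_k$.

If $\mathcal F(A)$ is a point, then $D_k=0$. Otherwise let $F_k$ be the $k$th Faber
polynomial of this convex set. Its leading coefficient is $\gamma^{-k}$, where
$\gamma=\operatorname{cap}\mathcal F(A)$. Its zeros $z_1,\dots,z_k$ lie in
$\mathcal F(A)$, see~\cite{KP}, and $\norm{F_k(M)}\le2$ whenever
$\mathcal F(M)\subset\mathcal F(A)$, see~\cite{Beck}. Let $p$, of degree less than $k$,
interpolate $\ee^{tz}$ at these zeros. The Hermite--Genocchi formula gives
\[
 \ee^{tM}-p(M)=\gamma^kF_k(M)\,t^k\int_\Sigma
 \ee^{t(\tau_1z_1+\dots+\tau_kz_k)}\ee^{t\tau_0M}\dd\tau ,
\]
where the simplex $\Sigma=\{\tau_j\ge0,\ \sum_{j=0}^k\tau_j=1\}$ has measure $1/k!$.
For $M=A$ and $M=H_k$ the norm is at most $2\gamma^k\ee^{t\mu}t^k/k!$. The claim
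follows from $p(A)U_1=V_kp(H_k)V_k^TU_1$.
\end{proof}

\section{A priori error analysis}

We begin with a finite time interval and general data. The resulting bound is
then used in the analysis on $[0,\infty)$.

\subsection{Error on a finite time interval}

The following lemma takes the place of the Gr\"onwall argument. In its proof, the
optimal control of each problem is inserted into the other problem.

\begin{lemma}\label{lem:transfer}
For all $t\ge0$,
\[
 \norm{X(t)-X_k(t)}\le2m(t)\big(1+\sqrt{\sigma(t)}\big)\,\delta,\qquad
 \delta=\norm{X_0}\max_{[0,t]}\varepsilon_k+\norm Q\int_0^t\varepsilon_k\dd r .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $x$, and omit the argument $t$ of $m$, $\alpha$ and $\sigma$. For a
control $v$ let $\widetilde y_v=V_kz$, where $\dot z=H_k^Tz+V_k^TBv$ and
$z(0)=V_k^Tx$. Let $u$ and $\widetilde u$ be the optimal controls of the full and
the projected problem. By \eqref{eq:orth},
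\[
 x^TX(t)x=\langle y_u,y_{\widetilde u}\rangle_t+(u,\widetilde u)_{L^2},\qquad
 x^TX_k(t)x=\langle\widetilde y_u,\widetilde y_{\widetilde u}\rangle_t
 +(u,\widetilde u)_{L^2}.
\]
The control terms cancel in the difference, which is
\begin{equation}\label{eq:identity}
 x^T\big(X(t)-X_k(t)\big)x
 =\langle y_u,\,y_{\widetilde u}-\widetilde y_{\widetilde u}\rangle_t
 +\langle\widetilde y_{\widetilde u},\,y_u-\widetilde y_u\rangle_t .
\end{equation}
Both terms have the form $\langle y,y_v-\widetilde y_v\rangle_t$, where $y$ and $v$
obey the bounds of Lemma~\ref{lem:pair}. Since $X_0=X_0U_1U_1^T$ and $Q=QU_1U_1^T$,
the second argument may be replaced by $U_1U_1^T(y_v-\widetilde y_v)=f+g$, where
\[
 f(r)=U_1D_k(r)^Tx,\qquad g(r)=U_1\int_0^rD_k(r-\xi)^TBv(\xi)\dd\xi .
\]
The pointwise bound for $y$ gives
$|\langle y,f\rangle_t|\le m(1+\frac12\sqrt\sigma)\delta$.

Put $E=\int_0^t\varepsilon_k\dd r$. We estimate $g(t)$ by the Cauchy--Schwarz
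inequality and $\norm g_{L^2}$ by Young's inequality. This yields
\[
 |g|_t^2\le\norm S\,\norm v_{L^2}^2
 \Big(\norm{X_0}\int_0^t\varepsilon_k^2\dd r+\norm QE^2\Big)
 \le\tfrac14\norm S\alpha E\delta .
\]
Moreover, $\alpha E\le m^2(\norm{X_0}+t\norm Q)E\le m^2t\delta$. Hence
\[
 |\langle y,g\rangle_t|^2\le\alpha|g|_t^2\le\tfrac14m^2\sigma\delta^2 .
\]
Each term in \eqref{eq:identity} is therefore at most $m(1+\sqrt\sigma)\delta$ in
modulus. As $X(t)-X_k(t)$ is symmetric, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\mathbb R^{n\times n}$ and $X_0,Q,S\ge0$. For all $k\ge1$ and $t\ge0$,
\begin{equation}\label{eq:main}
 \norm{X(t)-X_k(t)}\le2m(t)^2\big(1+\sqrt{\sigma(t)}\big)\,\gamma_k
 \Big(\frac{t^k}{k!}\norm{X_0}+\frac{t^{k+1}}{(k+1)!}\norm Q\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exp}, $\varepsilon_k(r)\le m(t)\gamma_kr^k/k!$ for $0\le r\le t$.
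Insert this into Lemma~\ref{lem:transfer}.
\end{proof}

\begin{remark}
We have $2(1+\sqrt\sigma)\le3+\sigma<4\ee^\sigma$ and $\gamma_k\le\norm A^k$. For
$\mu(A)\le0$, the bound \eqref{eq:main} therefore improves \eqref{eq:KM} for all
$k$ and $t$. For $\mu(A)>0$, the factor $m(t)^2$ appears in the Lyapunov bound
\cite[Thm.~4.1]{KM} but not in the statement of \cite[Thm.~4.5]{KM}, where $c(t)=4$
if $S=0$. It is needed there as well. Indeed, for $A=\operatorname{diag}(1,0)$,
$Z=(1,1)^T$, $Q=S=0$ and $k=1$ the error grows like $\ee^{2t}$.
\end{remark}

\subsection{A refined bound for symmetric matrices}

In \cite[Thm.~4.2]{KM}, the estimates of Hochbruck and Lubich~\cite{HL} are carried
over to the case $S=0$. Lemma~\ref{lem:transfer} gives a bound of this type for
every $S\ge0$.

\begin{corollary}\label{cor:sym}
If $A$ is symmetric with spectrum in $[-4\rho,0]$, $\rho>0$, then
\[
 \norm{X(t)-X_k(t)}\le8\big(1+\sqrt{\sigma(t)}\big)\big(\norm{X_0}+t\norm Q\big)
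 \exp\Big(-\frac{k^2}{4\rho t+2k}\Big).
\]
\end{corollary}

\begin{proof}
Let $0<r\le t$ and $\tau=2\rho r$. The Chebyshev coefficients of $\ee^{r\lambda}$
on $[-4\rho,0]$ are $2\ee^{-\tau}I_j(\tau)$ for $j\ge1$, where $I_j$ is the modified
Bessel function. Since $I_j(\tau)\ge0$ and
$\sum_{j\in\mathbb Z}I_j(\tau)\ee^{jz}=\ee^{\tau\cosh z}$, truncation at degree $k-1$
has an error of at most $2\exp(\tau(\cosh z-1)-kz)$ for every $z>0$. Take
$z=k/(\tau+k)$ and use $\cosh z-1\le z^2/(2-2z)$. The exponent is then at most
$-k^2/(2\tau+2k)$. Applying the truncated series to $A$ and to $H_k$ gives
$\varepsilon_k(r)\le4\exp(-k^2/(4\rho t+2k))$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Error on the whole time axis}

In this subsection we assume that
\begin{equation}\label{eq:hyp}
 \mu(A)\le0,\qquad sI\le S\le\kappa sI,\qquad s>0,
\end{equation}
and we put $\theta=2\sqrt\kappa/(1+\kappa)$. No further condition is imposed on $Q\ge0$.

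\begin{lemma}[Forgetting of the initial value]\label{lem:forget}
Assume \eqref{eq:hyp}. Let $X$ solve \eqref{eq:DRE} with any $X_0\ge0$, and let
$X^0$ be the solution with initial value zero. For $T>0$ and $b=b(T)$,
\[
 0\le X(T)-X^0(T)\le15\,b\,(sbT)^{-\theta}I .
\]
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:var}. For the upper bound take
$B=S^{1/2}$ and a unit vector $x$. Let $(y,u)$ be the optimal pair on $[0,T]$ for
the terminal weight zero. The trajectory $y$ solves a homogeneous linear equation,
so it never vanishes. Put
\[
 v(r)=y^TX^0(T-r)y,\quad f=\frac{By}{\norm y^2},\quad g=B^{-1}y,\quad
 G(r)=\int_0^r\frac{\mathrm d\xi}{\norm{g(\xi)}^{2}} .
\]
By Lemma~\ref{lem:var}, equation \eqref{eq:square} and Lemma~\ref{lem:b},
\begin{equation}\label{eq:v}
 v=-g^Tu\ge0,\qquad \dot v=-y^TQy-\norm u^2,\qquad v(0)\le b .
\end{equation}

We first steer the trajectory to zero by a scalar cutoff, as in the ground state
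substitution for Schr\"odinger operators. Let $\chi=1-G/G(T)$. The control
$\chi u+\dot\chi g$ generates the trajectory $\chi y$, which starts at $x$ and
vanishes at time $T$. Its cost does not involve $X_0$, and by \eqref{eq:v} it equals
\[
 \int_0^T\big(-\chi^2\dot v-2\chi\dot\chi v+\dot\chi^2\norm g^2\big)\dd r
 =v(0)+\frac1{G(T)} .
\]
Put $\zeta=1+bG$. Together with Lemma~\ref{lem:b} we obtain
\begin{equation}\label{eq:cut}
 x^T\big(X(T)-X^0(T)\big)x\le\min\{b,1/G(T)\}\le2b/\zeta(T).
\end{equation}

To bound $\zeta(T)$ from below we must limit the growth of $\norm y$. Let
$\nu=1/\theta\ge1$. We have $f^Tg=1$, and the Kantorovich inequality
$(y^TSy)(y^TS^{-1}y)\le\nu^2\norm y^4$ says that $\norm f\norm g\le\nu$. Using
$\mu(A)\le0$ and \eqref{eq:v}, and then maximizing over $u$, we find
\begin{align*}
 \frac{\mathrm d}{\mathrm dr}\Big(\log\norm y^2+\frac{2\nu}b\zeta v\Big)
 &\le2\Big(f-\frac{\nu g}{\norm g^2}\Big)^Tu-\frac{2\nu\zeta}b\norm u^2\\
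 &\le\frac b{2\nu\zeta}\cdot\frac{\norm f^2\norm g^2-2\nu+\nu^2}{\norm g^2}
 \le(\nu-1)\frac{\dot\zeta}\zeta .
\end{align*}
Integration gives $\norm y^2\le\ee^{2\nu}\zeta^{\nu-1}$. Consequently
\[
 \dot\zeta=\frac b{\norm g^2}\ge\frac{sb}{\norm y^2}\ge sb\,\ee^{-2\nu}\zeta^{1-\nu}.
\]
It follows that $\zeta(T)^\nu\ge\ee^{-2\nu}sbT$, that is,
$\zeta(T)\ge\ee^{-2}(sbT)^\theta$. Since $2\ee^2<15$, the claim follows from
\eqref{eq:cut}.
\end{proof}

The exact and the projected flow both forget their past at this rate. It is
therefore enough that they agree on a window whose length is proportional to $k$.

\begin{theorem}\label{thm:uniform}
Assume \eqref{eq:hyp}, and let $\norm A\le a$ with $a>0$. For $k\ge1$ put
$T=k/(6a)$ and $b=\sqrt{\norm Q/s}+6a/(sk)$. Then
\begin{equation}\label{eq:uniform}
 \sup_{t\ge0}\norm{X(t)-X_k(t)}\le
 15\,b^{1-\theta}\Big(\frac{6a}{sk}\Big)^{\theta}
 +2^{1-k}\big(1+\sqrt{\sigma(T)}\big)\alpha(T),
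\end{equation}
where $\alpha(T)=\norm{X_0}+T\norm Q$ and $\sigma(T)\le\kappa sT\alpha(T)$.
In particular, \eqref{eq:intro} holds.
\end{theorem}

\begin{proof}
Denote the two terms on the right of \eqref{eq:uniform} by $E_1$ and $E_2$. Since
$\gamma_kT^k/k!\le(\ee/6)^k\le2^{-k}$, Theorem~\ref{thm:main} bounds the error by
$E_2$ for $t\le T$.

Let $t>T$. Denote by $X^0$ and $X_k^0$ the exact and the projected solution with
initial value zero, the latter computed with the same $V_k$. Theorem~\ref{thm:main}
gives $\norm{X^0(T)-X_k^0(T)}\le E_2$. We apply Lemma~\ref{lem:forget} to
\eqref{eq:DRE} with initial value $X(t-T)$, and to \eqref{eq:small} with initial
value $Y_k(t-T)$. This gives
\[
 0\le X(t)-X^0(T)\le E_1I,\qquad 0\le X_k(t)-X_k^0(T)\le E_1I .
\]
The difference of these two matrices has norm at most $E_1$, which proves
\eqref{eq:uniform}.
\end{proof}

For $X_0=0$, the solutions of \eqref{eq:DRE} and \eqref{eq:small} increase to the
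minimal nonnegative solutions of the corresponding algebraic Riccati equations.
Thus \eqref{eq:uniform} also bounds the Galerkin error for these solutions.

\begin{remark}
Neither hypothesis in \eqref{eq:hyp} can simply be dropped. Let $J$ be
skew-symmetric and tridiagonal with nonzero subdiagonal entries, and let $C=e_1$,
$X_0=0$ and $k<n$. If $A=J$ and $S=0$, then $X_k(t)e_{k+1}=0$, whereas
\[
 e_{k+1}^TX(t)e_{k+1}=\int_0^t(e_{k+1}^T\ee^{rJ}e_1)^2\dd r\to\infty .
\]
If $A=J+\mu I$ with $\mu>0$ and $S=I$, then $X(t)$ tends to an equilibrium, which
is positive definite because $(A,C)$ is controllable. Its smallest eigenvalue
satisfies $\lambda^2\ge2\mu\lambda$. The limiting error is therefore at least
$2\mu$ for every $k<n$.
\end{remark}

\section{Optimality of the bounds}

\subsection{The constant on a finite interval}

\begin{theorem}\label{thm:lowerconst}
Fix $k\ge1$ and $\sigma\ge1$. There is a family of DREs, indexed by $h>0$, with
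$\mu(A)\le0$, $\norm A\le2h$, $\gamma_k\le h^k$, $Q=0$, $\norm{X_0}=1$ and
$\sigma(1)=\sigma$, and with $X_0$ and $S$ of rank one, such that
\[
 \norm{X(1)-X_k(1)}\ge\Big(\frac{\sqrt\sigma}{2(k+1)}-O(h)\Big)\frac{h^k}{k!}
 \qquad\text{as }h\to0 .
\]
\end{theorem}

\begin{proof}
Let $n=k+1$, and let $L$ be the lower shift matrix. Take $A=h(L-I)$, $Z=e_1$ and
$B=e_1+\sqrt{\sigma-1}\,e_{k+1}$. Then $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$
and $h_1=\dots=h_k=h$. The matrix $X(1)$ is given by \eqref{eq:rankone} with $g=1$ and
\[
 w(r)=\ee^{-hr}\sum_{j=0}^k\frac{(hr)^j}{j!}e_{j+1}.
\]
The matrix $X_k(1)$ is given by the same formula without the term $j=k$. Both
denominators are $2+O(h)$, and they differ by
$2\sqrt{\sigma-1}\,h^k/(k+1)!+O(h^{k+1})$. Up to $O(h^{k+1})$, the first and the last
entry of $(X(1)-X_k(1))e_1$ are therefore
\[
 -\frac{\sqrt{\sigma-1}}{2(k+1)}\,\frac{h^k}{k!}\qquad\text{and}\qquad
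 \frac12\,\frac{h^k}{k!}.
\]
Taking the Euclidean norm gives the claim.
\end{proof}

Thus, for each fixed $k$, the constant in \eqref{eq:KM} or \eqref{eq:main} must grow
at least like $\sqrt\sigma$. The case $k=1$ shows that, for $\sigma\ge1$, no function
of $\sigma$ alone can improve on $2(1+\sqrt\sigma)$ in \eqref{eq:main} by more than
a factor of $16$.

\subsection{The exponent on the whole time axis}

The exponent $\theta$ entered through the Kantorovich inequality. The next theorem
shows that nothing was lost at that step.

\begin{theorem}\label{thm:lowerexp}
Let $\kappa\ge1$, $\theta=2\sqrt\kappa/(1+\kappa)$ and $\theta'>\theta$. For every
sufficiently large $k$ there is a DRE \eqref{eq:DRE} with
\[
 A^T=-A,\qquad\norm A\le1,\qquad0\le Q\le I,\qquad X_0=0,\qquad I\le S\le\kappa I,
\]
for which $\sup_{t\ge0}\norm{X(t)-X_k(t)}\ge k^{-\theta'}$. The dimension $n$ and the
rank of $Q$ depend on $k$.
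\end{theorem}

The proof is given in the appendix. We first find a $2\times2$ equation with time
dependent coefficients that forgets its initial value almost as slowly as
Lemma~\ref{lem:forget} permits. A chain of rotations then feeds different initial
values into this equation, according to whether the $k$th link of the chain is
present. Finally, the coefficients are made constant by adding a clock variable.

\section{Conclusions and outlook}

For general data, the quadratic term costs a factor of order $1+\sqrt{\sigma(t)}$
in the superlinear error bound, and this order is optimal. For dissipative $A$ and
positive definite $S$, the same term makes the method converge uniformly in time.
The worst case error over normalized data of all dimensions and ranks is then
$k^{-2\sqrt\kappa/(1+\kappa)+o(1)}$.

Three questions remain. Theorems~\ref{thm:main} and~\ref{thm:lowerconst} leave a gap
of order $k+1$ in the joint dependence on $k$ and $\sigma$. We do not know whether
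the exponent $\theta$ improves when the rank of $Q$ is kept fixed. Finally,
Theorem~\ref{thm:uniform} does not cover singular $S$, for which some assumption
linking $S$ to the undamped modes of $A$ is needed.

\appendix
\section{Auxiliary lemmas and the proof of Theorem~\ref{thm:lowerexp}}

Fix $\kappa\ge1$ and $0<\eta\le1$ with $\theta+2\eta<\theta'$. The letters $c$ and $K$
denote positive constants that may change from line to line and do not depend on
$k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and
$\chi=1$ on $[1,\infty)$. Put
\[
 \beta=\frac{\kappa-1}{\kappa+1},\qquad
 S_*=\frac{\kappa+1}2\begin{bmatrix}1&-\beta\\-\beta&1\end{bmatrix},\qquad
 J_j=e_{j+1}e_j^T-e_je_{j+1}^T .
\]
The eigenvalues of $S_*$ are $1$ and $\kappa$, and $1-\beta^2=\theta^2$. For $q>0$
consider the $2\times2$ equation
\begin{equation}\label{eq:W}
 W'=MW+WM^T+q\chi(\tau)e_1e_1^T-WS_*W,\qquad
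 M(\tau)=\tfrac12\big(\beta\chi(\tau)J_1-I\big).
\end{equation}

\begin{lemma}\label{lem:two}
Let $g_0>0$. There are $q,c>0$ with the following property. For every $\tau\ge1$
there is $i\in\{1,2\}$ such that, for all $g\ge g_0$, the solutions of \eqref{eq:W}
with $W(0)=0$ and $\widetilde W(0)=ge_ie_i^T$ satisfy
$\norm{\widetilde W(\tau)-W(\tau)}\ge c\,\ee^{-(\theta+\eta)\tau}$.
\end{lemma}

\begin{proof}
For $\tau\ge1$ the coefficients are constant, and $M=M_\infty=\frac12(\beta J_1-I)$
has its spectrum in the open left half-plane. By the classical theory of
stabilizable and detectable Riccati equations~\cite{AFIJ}, $W(\tau)$ tends to an
equilibrium $W_\infty$. Moreover, $A_c=M_\infty-W_\infty S_*$ is stable, and its
eigenvalues are the eigenvalues in the left half-plane of
\[
 \mathcal H=\begin{bmatrix}-M_\infty^T&S_*\\ qe_1e_1^T&M_\infty\end{bmatrix}.
\]
Let $d(z)=\det(zI-M_\infty)=(z+\frac12)^2+\frac14\beta^2$. We have
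$(zI-M_\infty)^{-1}e_1=v(z)/d(z)$ with $v(z)=(z+\frac12,\frac12\beta)^T$. Taking a
Schur complement gives
\begin{align*}
 \det(zI-\mathcal H)&=d(z)d(-z)+q\,v(-z)^TS_*v(z)\\
 &=d(z)d(-z)+\frac{q(\kappa+1)}2\Big(\frac{\theta^2}4-z^2\Big).
\end{align*}
This even polynomial is nonnegative at $z=\theta/2$. We fix $q$ so large that it is
negative at $z=(\theta+\eta)/2$. Then $A_c$ has a real eigenvalue $-\lambda$ with
$0<\lambda<(\theta+\eta)/2$.

Let $\Phi'=(M-WS_*)\Phi$, $\Phi(0)=I$. The coefficient tends to the stable matrix
$A_c$, so $\Phi$ decays exponentially. For $\tau\ge1$ the difference
$\Delta=W-W_\infty$ satisfies $\Delta'=(M-WS_*)\Delta+\Delta A_c^T$. Hence
$\Delta=\Phi\Gamma\ee^{\tau A_c^T}$ with a constant matrix $\Gamma$, and
\[
 (\Phi^{-1}\ee^{\tau A_c})'=\Phi^{-1}\Delta S_*\ee^{\tau A_c}
 =\Gamma\ee^{\tau A_c^T}S_*\ee^{\tau A_c}.
\]
The right hand side is integrable on $[1,\infty)$. It follows that
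$\ee^{-\lambda\tau}\le\norm{\ee^{\tau A_c}}\le K\norm{\Phi(\tau)}$. Given $\tau$, choose
$i$ with $\norm{\Phi(\tau)e_i}^2\ge\frac12\norm{\Phi(\tau)}^2$.

The difference $\widetilde W-W$ solves a Riccati equation with linear coefficient
$M-WS_*$, quadratic coefficient $S_*$ and no source term. It is thus given by
\eqref{eq:rankone} with $w=\Phi e_i$. The denominator is at most
$g_0^{-1}+\kappa\int_0^\infty\norm\Phi^2\dd\tau$, and the numerator has norm at least
$c\,\ee^{-2\lambda\tau}$.
\end{proof}

Next let $k\ge3$. We define matrices of size $k+1$ by
\[
 \widehat A_1(r)=\sum_{j=1}^k\omega_j(r)J_j,\qquad
 \widehat A_2(r)=\sum_{j=1}^{k-1}\omega_j(r)J_j,\qquad
 \widehat Q(r)=\omega_0(r)e_1e_1^T,
\]
and $\widehat S=\operatorname{diag}(S_*,I)$. To specify the functions $\omega_j$, fix a
smooth $\omega\ge0$ with support in $(0,1)$ and integral $\pi/2$, and let
$i\in\{1,2\}$.
\begin{enumerate}
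\item For $j=0,\dots,k$, put $\omega_j(r)=\omega(r-j)$ on $[j,j+1]$.
\item For $j=k-1,\dots,i$, put $\omega_j(r)=\omega(r-2k+j)$ on $[2k-j,2k-j+1]$.
\item On $[2k,3k)$, with $\vartheta=3k-r$ and $\tau=\log(k/\vartheta)$, put
\[
 \omega_0(r)=\frac q{\vartheta^2}\chi(\tau)\chi(2\vartheta-1),\qquad
 \omega_1(r)=\frac\beta{2\vartheta}\chi(\tau)\chi(2\vartheta-1).
\]
\end{enumerate}
All values not listed are zero. Each $\omega_j$ is smooth, nonnegative, supported in
$[0,3k-\frac12]$, and positive on some interval. Every derivative of fixed order of
$\widehat A_1$, $\widehat A_2$ and $\widehat Q$ is bounded in norm independently of $k$.

For $\ell=1,2$, let $\widehat X_\ell$ solve the DRE with coefficients
$\widehat A_\ell,\widehat Q,\widehat S$, with $\widehat X_\ell=0$ for $r\le0$. From now on,
$t=3k-1$.

\begin{lemma}\label{lem:chain}
There is $q>0$ such that, for every $k\ge3$ and a suitable $i$,
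\[
 \norm{\widehat X_1(t)-\widehat X_2(t)}\ge c\,k^{-\theta-\eta}.
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $\widehat A_\ell=0$. Hence $\widehat X_\ell(1)=g_1e_1e_1^T$, where
$g_1>0$ depends only on $\omega$ and $\kappa$. On $[1,2k]$ we have $\widehat Q=0$, so
\eqref{eq:rankone} applies. The unit vector $w$ in that formula undergoes successive
rotations by $\pi/2$.

For $\ell=1$ it moves from $e_1$ to $e_{k+1}$, and the rotations in item~2 leave it
there. For $\ell=2$ it only reaches $e_k$, and the rotations in item~2 carry it back
to $\pm e_i$. Thus $\widehat X_1(2k)$ is a multiple of $e_{k+1}e_{k+1}^T$, whereas
\[
 k\widehat X_2(2k)=ge_ie_i^T,\qquad
 g\ge\frac k{g_1^{-1}+2k\kappa}\ge g_0:=\frac1{g_1^{-1}+2\kappa}.
\]
On $[2k,t]$ the coefficients and both solutions are block diagonal, with a leading
block of size two, and $\chi(2\vartheta-1)=1$. Since
$\mathrm d\tau/\mathrm dr=1/\vartheta$, the leading block of
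$\vartheta\widehat X_\ell$ solves \eqref{eq:W} as a function of $\tau$. Its initial
value is $0$ for $\ell=1$ and $ge_ie_i^T$ for $\ell=2$. At $r=t$ we have $\vartheta=1$
and $\tau=\log k$. The claim follows by taking $q$ and $i$ from Lemma~\ref{lem:two}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lowerexp}}

\emph{Step 1: constant coefficients.} We treat time as a space variable $\xi$, a
device due to Howland~\cite{How}, and truncate its frequencies. Identify the
endpoints of $[-1,3k]$. Let $\mathcal T$ be the space of real trigonometric
polynomials on this circle with angular frequencies at most $N=k^\eta$. Let $\Pi$
be the $L^2$ projector onto $\mathcal T$, applied componentwise. On the finite
dimensional space $\mathcal T^{k+1}$, with the $L^2$ inner product, define
\[
 A_\ell=-\partial_\xi+\Pi\widehat A_\ell(\xi),\qquad
 Q=\Pi\widehat Q(\xi),\qquad S=\widehat S .
\]
In an orthonormal basis these are real matrices with $A_\ell^T=-A_\ell$,
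$\norm{A_\ell}\le N+K$, $0\le Q\le KI$ and $I\le S\le\kappa I$. Let $X^{(\ell)}$ solve
\eqref{eq:DRE} with $A=A_\ell$ and $X_0=0$.

A nonzero trigonometric polynomial cannot vanish on an interval. Hence each map
$f\mapsto\Pi(\omega_jf)$ is positive definite on $\mathcal T$. It follows that
$\mathrm R(Q)=\mathcal Te_1$, and that $A_1$ is block tridiagonal with invertible
subdiagonal blocks. The $k$th Krylov subspace for $A_1$ is therefore
$\mathcal K_k=\mathcal Te_1\oplus\dots\oplus\mathcal Te_k$. The matrix $A_2$ leaves
$\mathcal K_k$ invariant and agrees there with the compression of $A_1$, so that
$A_2V_k=V_kH_k$. By \eqref{eq:small} and uniqueness, $X^{(2)}$ is exactly the $k$th
Krylov approximation of $X^{(1)}$.

\emph{Step 2: trajectories of the time dependent problems.} By Lemma~\ref{lem:chain}
there is a unit vector $x$ for which
\[
 \Lambda=x^T\big(\widehat X_1(t)-\widehat X_2(t)\big)x
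 \qquad\text{satisfies}\qquad|\Lambda|\ge c\,k^{-\theta-\eta}.
\]
On $[-1,t]$ let $\hat y_\ell'=(\widehat A_\ell+\widehat S\widehat X_\ell)\hat y_\ell$ with
$\hat y_\ell(t)=x$, and put $\hat p_\ell=\widehat X_\ell\hat y_\ell$. As $\widehat A_\ell$ is
skew-symmetric,
\begin{equation}\label{eq:ham}
 \hat y_\ell'=\widehat A_\ell\hat y_\ell+\widehat S\hat p_\ell,\qquad
 \hat p_\ell'=\widehat A_\ell\hat p_\ell+\widehat Q\hat y_\ell .
\end{equation}
Inequality \eqref{eq:eig} also holds for time dependent coefficients, so
$\norm{\widehat X_\ell}\le K$. From $(\hat y_\ell^T\hat p_\ell)'\ge\norm{\hat p_\ell}^2$
we get $\int_{-1}^t\norm{\hat p_\ell}^2\dd r\le K$. The first equation in
\eqref{eq:ham} gives
$\norm{\hat y_\ell(r)}\le1+\kappa\int_r^t\norm{\hat p_\ell}\dd\xi$. Thus $\hat y_\ell$ and
$\hat p_\ell$ are bounded by $K\sqrt k$ on $[-1,t]$, and by $K$ on $[t-1,t]$. By
differentiating \eqref{eq:ham}, their $j$th derivatives are bounded by $K_j\sqrt k$,
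with $K_j$ independent of $k$.

On $[t-1,t]$ we have $\widehat A_1=\widehat A_2$. There \eqref{eq:ham} shows that
$\hat p_1^T\hat y_2-\hat y_1^T\hat p_2$ has derivative zero. Hence
\begin{equation}\label{eq:sympl}
 \hat p_1^T\hat y_2-\hat y_1^T\hat p_2=\Lambda\qquad\text{on }[t-1,t].
\end{equation}

\emph{Step 3: wave packets.} Fix a smooth $\psi$ with support in $(-1,0)$ and
$\int\psi^2\dd\xi=1$. For $0\le r\le t$ define smooth functions on the circle by
\[
 y_\ell(r)(\xi)=\psi(\xi-r)\hat y_\ell(\xi),\qquad
 p_\ell(r)(\xi)=\psi(\xi-r)\hat p_\ell(\xi).
\]
Then $p_\ell(0)=0$, and \eqref{eq:ham} gives
\[
 \partial_ry_\ell=(-\partial_\xi+\widehat A_\ell)y_\ell+\widehat Sp_\ell,\qquad
 \partial_rp_\ell=(-\partial_\xi+\widehat A_\ell)p_\ell+\widehat Qy_\ell .
\]
We use $\norm{(I-\Pi)f}_{L^2}\le N^{-j}\norm{\partial_\xi^jf}_{L^2}$ with a fixed
integer $j\ge7/\eta$. By Step~2, $(I-\Pi)y_\ell$ and $(I-\Pi)p_\ell$ have norm at most
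$Kk^{-6}$. Therefore
\[
 \partial_r\Pi y_\ell=A_\ell\Pi y_\ell+S\Pi p_\ell+f_1,\qquad
 \partial_r\Pi p_\ell=A_\ell\Pi p_\ell+Q\Pi y_\ell+f_2,
\]
with $\norm{f_1},\norm{f_2}\le Kk^{-6}$. The defect
$d_\ell=\Pi p_\ell-X^{(\ell)}\Pi y_\ell$ satisfies
\[
 \dot d_\ell=(A_\ell-X^{(\ell)}S)d_\ell+f_2-X^{(\ell)}f_1,\qquad d_\ell(0)=0 .
\]
Consider the transition matrix of this equation from time $r$ to time $t$. Its
transpose maps an initial state to the optimal state at time $t-r$, for the control
problem with horizon $t$. By Lemma~\ref{lem:pair} its norm is at most
$1+\frac12\sqrt{\sigma(t)}\le Kk$. The same lemma gives $\norm{X^{(\ell)}}\le Kk$ on
$[0,t]$. Hence $\norm{d_\ell(t)}\le Kk^{-3}$.

At time $t$ the functions $y_\ell$ and $p_\ell$ have norm at most $K$. The symmetry of
$X^{(2)}$ and \eqref{eq:sympl} now give, at that time,
\begin{align*}
 \big((X^{(1)}-X^{(2)})\Pi y_1,\Pi y_2\big)_{L^2}
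 &=(p_1,y_2)_{L^2}-(y_1,p_2)_{L^2}+O(k^{-3})\\
 &=\Lambda+O(k^{-3}).
\end{align*}
Since $\theta+\eta\le2$, we conclude that
$\norm{X^{(1)}(t)-X^{(2)}(t)}\ge c\,k^{-\theta-\eta}$ for large $k$.

\emph{Step 4: normalization.} Let $a=2N$. The function $r\mapsto a^{-1}X^{(1)}(r/a)$
solves the DRE with coefficients $A_1/a$, $Q/a^2$ and $S$. For large $k$ these
satisfy the conditions of the theorem. The Krylov subspaces are unchanged, so the
$k$th approximation is $a^{-1}X^{(2)}(r/a)$. At time $at$ the error is at least
$c\,k^{-\theta-2\eta}$, which exceeds $k^{-\theta'}$ for large $k$. \qed

\end{document}
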